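\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\auth}{\mathsf{auth}}
\newcommand{\elig}{\mathsf{elig}}
\newcommand{\WSP}{\mathrm{WSP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\etal}{\emph{et al.}}

\title{On the Monotone Complexity of the Workflow Satisfiability Problem with Nested Class-Independent Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{workflow satisfiability problem} (WSP), $k$ steps must be assigned to authorized users so that given constraints hold. Class-independent constraints express requirements on the units of a hierarchical organization. For a hierarchy with $r$ levels, Crampton, Gagarin, Gutin, Jones and Wahlstr\"om solved WSP with such constraints in time $O^*(2^{k\log((r+1)k)})$. The lower bound with which they compared this running time is conditional and does not grow with $r$.

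We study how much of the dependence on $r$ is necessary for monotone circuits, a model that captures their enumeration of patterns up to a factor $O^*(2^k)$. For $2\le r\le k$, with the authorizations and the truth tables of the constraints as inputs, we show that the optimal exponent is asymptotically $k\log^2(kr)/\log(kr^2)$. For $r=k$ this is $\frac43k\log k$ in place of $2k\log k$. When $r$ is unbounded and any function of $k$ is allowed as a factor, we show that the optimal dependence on $r$ is $r^{k/4}$ in place of $r^k$. This second lower bound holds for fixed constraints on at most four steps each. Algorithms attain both exponents to within a factor $1+\eps$, with a polynomial overhead whose degree depends on $\eps$. The lower bounds need no complexity assumption, but they apply only to monotone circuits.
\end{abstract}

\section{Introduction}

Access control for a business process usually has two parts. An authorization policy says who may perform each step, and constraints restrict the combinations of users that may act together. A bank may insist, for example, that a loan is assessed and approved by different teams in the same division. The {\sc Workflow Satisfiability Problem} (WSP) asks whether the steps can be assigned to users in a way that respects both parts.

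Wang and Li~\cite{WaLi10} proposed taking the number $k$ of steps as a parameter. Cohen \etal~\cite{Cohen14} gave an $O^*(2^{k\log k})$ algorithm for \emph{user-independent} constraints, which depend only on which steps share a user. Crampton, Gutin and Yeo~\cite{CGY13} modelled a hierarchical organization by nested equivalence relations on the users, and treated some simple constraints over these relations. Crampton \etal~\cite{CGGJW} then introduced \emph{class-independent} (CI) constraints, which may depend in any way on which steps share a unit at a given level. By enumerating nested partitions of the steps, they solved WSP with $r$ levels of CI constraints in time $O^*(2^{k\log((r+1)k)})$. We know of no better published bound for this problem.

The hierarchy thus contributes a factor of about $r^k$. Crampton \etal\ observed that this factor is negligible in the exponent when $r=k^{o(1)}$. In that range their bound matches a lower bound of Gutin and Wahlstr\"om~\cite{GuWa16} for a single level, which leaves open whether depth has any real cost. Moreover, the bound in~\cite{GuWa16} assumes the Strong Exponential Time Hypothesis, which is contradicted by recently announced satisfiability algorithms~\cite{Ant26,Ope26}. It is therefore desirable to have lower bounds that rest on no hypothesis.

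In this paper we obtain such bounds for \emph{monotone circuits}. Granting an authorization or relaxing a constraint never makes a workflow unsatisfiable, so WSP can be decided using AND and OR gates alone. The enumeration in~\cite{CGGJW} can be put in this form at the cost of a factor $O^*(2^k)$. Any dynamic program that fills a fixed table by conjunctions and disjunctions has this form already.

Our first contribution is the optimal exponent in this model for $2\le r\le k$, when both the authorizations and the constraints are inputs. Put
\[
\Lambda(k,r)=\frac{\log^2(kr)}{\log(kr^2)}=\log k+\frac{\log^2 r}{\log k+2\log r}.
\]
For every fixed $\eps>0$, size $O^*(2^{(1+\eps)k\Lambda(k,r)})$ suffices (Theorem~\ref{thm:up1}). Size $2^{k\Lambda(k,r)-O(k\log\log k)}$ is necessary for some organizations with $2^{O(k)}$ users (Theorem~\ref{thm:low1}). Thus for $r=k^\alpha$ with $0<\alpha\le1$, the coefficient of $k\log k$ can be lowered from $1+\alpha$ to $1+\alpha^2/(1+2\alpha)$, and monotone circuits can lower it no further.

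Our second contribution concerns deeper hierarchies. We replace $r^k$ by $r^{(1/4+\eps)k}$, at the cost of a factor $k^{O(k)}$ (Theorem~\ref{thm:up2}). We also show that $1/4$ is optimal for monotone circuits, even for a fixed set of constraints on at most four steps each (Theorem~\ref{thm:low2}). Together, the results show that $r=k^{o(1)}$ is exactly the range in which monotone circuits achieve the single-level exponent $k\log k$. Both upper bounds are achieved by algorithms, whose polynomial factors have degree depending on $\eps$.

Section~\ref{sec:wsp} defines the problem and the model, and discusses related work on circuits. Section~\ref{sec:profiles} describes a way of cutting plans into parts, which Section~\ref{sec:upper} uses to prove the upper bounds. Section~\ref{sec:havens} develops the tool for the lower bounds, and Section~\ref{sec:lower} constructs the hard organizations. Section~\ref{sec:con} lists what remains open.

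\section{Workflow Satisfiability}\label{sec:wsp}

Throughout, $S$ is a set of $k\ge2$ \emph{steps} and $U$ is a set of $n$ \emph{users}. We write $[m]=\{1,\dots,m\}$ and take logarithms to base $2$. The notation $O^*$ hides a polynomial in $k$, $r$ and $n$. This polynomial may depend on a fixed $\eps$.

\subsection{Nested Class-Independent Constraints}

An \emph{organization with $r$ levels} is a tuple $\mathcal O=(U,\sim_1,\dots,\sim_r)$ in which each $\sim_q$ is an equivalence relation on $U$, each $\sim_{q+1}$ refines $\sim_q$, and $\sim_r$ is equality. A \emph{plan} is a function $\pi:S\to U$, and a \emph{partial plan} is a function from a subset of $S$ to $U$. Let $P_q(\pi)$ be the partition of the domain of $\pi$ in which $s$ and $s'$ share a block exactly when $\pi(s)\sim_q\pi(s')$. We call $(P_1(\pi),\dots,P_r(\pi))$ the \emph{pattern} of $\pi$. It is a \emph{nested partition}: each entry refines the one before.

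A constraint is \emph{CI for $\sim_q$} if its satisfaction by $\pi$ depends only on the restriction of $P_q(\pi)$ to the steps it involves. This is equivalent to the definition in~\cite{CGGJW}. An instance of WSP consists of $S$, an organization, a set of authorized step--user pairs, and a set of constraints, each of which is CI for some level. A plan is \emph{authorized} if it uses only authorized pairs, \emph{eligible} if it satisfies the constraints, and \emph{valid} if it is both. We must decide whether a valid plan exists.

\begin{example}\label{ex:1}
Let $r=3$. Suppose that the classes of $\sim_1$ are $\{u_1,u_2,u_3\}$ and $\{u_4,u_5\}$, and those of $\sim_2$ are $\{u_1,u_2\}$, $\{u_3\}$ and $\{u_4,u_5\}$. Let $\pi$ send $s_1,s_2,s_3,s_4$ to $u_3,u_1,u_4,u_2$, respectively. Then $P_1(\pi)=\{\{s_1,s_2,s_4\},\{s_3\}\}$ and $P_2(\pi)=\{\{s_1\},\{s_2,s_4\},\{s_3\}\}$, while $P_3(\pi)$ consists of singletons.
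\end{example}

\subsection{Monotone Circuits}\label{sec:model}

Fix $k$ and $\mathcal O$. We describe an instance by Boolean variables $\auth(s,u)$, meaning that $u$ is authorized for $s$, and $\elig(q,P)$, meaning that the constraints at level $q$ permit the partition $P$ of $S$. Every assignment to these variables describes an instance, and the answer is
\begin{equation}\label{eq:wsp}
\WSP_{k,\mathcal O}=\bigvee_{\pi:S\to U}\Big(\bigwedge_{s\in S}\auth(s,\pi(s))\wedge\bigwedge_{q\in[r]}\elig(q,P_q(\pi))\Big).
\end{equation}
A \emph{monotone circuit} is built from variables, constants, and AND and OR gates with two inputs. Its \emph{size} is its number of nodes.

\begin{definition}
$M(k,r,n)$ is the least $N$ such that $\WSP_{k,\mathcal O}$ has a monotone circuit of size at most $N$ for every organization $\mathcal O$ with $r$ levels and at most $n$ users.
\end{definition}

The circuit may depend on the organization in any way. The function $M$ is nondecreasing in each argument, since we may add an unconstrained step for which everyone is authorized, or an unconstrained copy of the last level.

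The algorithm of~\cite{CGGJW} examines at most $((r+1)k)^k$ nested partitions. For each, it tests eligibility and solves polynomially many bipartite matching problems, whose edges are given by conjunctions of authorizations or by the answers to earlier matching problems. Each asks for a matching that covers a side with at most $k$ vertices. Dynamic programming over the subsets of that side answers this with $O(2^kkn)$ monotone gates. Hence $M(k,r,n)=O^*(2^k((r+1)k)^k)$.

Our lower bounds use Razborov's method of approximations~\cite{Raz85} with robust sunflowers, as in Cavalar, Kumar and Rossman~\cite{CKR22}; see also the general criterion in~\cite{CFMSY}. The test inputs come from the lifting of resolution width to monotone circuit size~\cite{GGKS20,LMMPZ22,dRV25}, which was applied to Tseitin's parity formulas in~\cite{GKRS19}. Havens are due to Seymour and Thomas~\cite{SeTh93}, and Galesi, Talebanfard and Tor\'an~\cite{GTT20} related graph searching to Tseitin formulas. Entropy is used as a measure of width for semiring circuits in~\cite{FKZ24}. Lemma~\ref{lem:haven} combines these known ideas, and we prove it in full because we need its precise parameters. What is new here is the two exponents, with the algorithms and organizations that establish them.

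We end this section with the description of $\Lambda$ that both the upper and the lower bound use.

\begin{proposition}\label{prop:lambda}
Let $A=\log k$ and $B=\log r$. Then
\[
\Lambda(k,r)=\min_{0\le p\le1}\max\{A+pB,\ (1-p)(A+B)\},
\]
and both terms equal $\Lambda(k,r)$ at $p=B/(A+2B)$.
\end{proposition}
\begin{proof}
The first term is nondecreasing in $p$ and the second is decreasing. At the stated value both equal $(A+B)^2/(A+2B)$.
\end{proof}

Note that $\max\{A,(A+B)/2\}\le\Lambda\le A+B$. By the proposition, reducing each of $A$ and $B$ by at most $\delta$ reduces $\Lambda$ by at most $2\delta$.

\section{Plans and Profiles}\label{sec:profiles}

Order $U$ so that every class of every $\sim_q$ is an interval; a depth-first traversal of the hierarchy gives such an order. Let $d(u,u')$ be the number of levels at which $u$ and $u'$ are equivalent. Then $u\sim_qu'$ if and only if $q\le d(u,u')$. We use the familiar description of an ordered tree by the depths at which consecutive leaves meet.

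\begin{definition}
A \emph{profile} of a set $T$ of $m$ steps is an ordering $t_1,\dots,t_m$ of $T$ with numbers $d_1,\dots,d_{m-1}\in\{0,\dots,r\}$. We call $d_j$ the \emph{depth} of the \emph{gap} between $t_j$ and $t_{j+1}$. A partial plan $\pi:T\to U$ \emph{has} this profile if $\pi(t_j)\le\pi(t_{j+1})$ and $d(\pi(t_j),\pi(t_{j+1}))=d_j$ for all $j<m$.
\end{definition}

Every partial plan has a profile, and $T$ has at most $(2kr)^m$ profiles. As classes are intervals, a profile determines the pattern: $P_q(\pi)$ is obtained by cutting the ordering at the gaps of depth less than $q$. In Example~\ref{ex:1}, the ordering is $s_2,s_4,s_1,s_3$ and the depths are $2,1,0$.

Our algorithms cut the ordering into a constant number $g$ of parts. We may assume $k\ge g$, since otherwise~\eqref{eq:wsp} itself has size $O^*(1)$. Fix $k_1,\dots,k_g\in\{\lfloor k/g\rfloor,\lceil k/g\rceil\}$ with sum $k$.

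\begin{definition}
A \emph{frame} consists of a partition of $S$ into \emph{parts} $S_1,\dots,S_g$ with $|S_v|=k_v$, steps $s_v^-,s_v^+\in S_v$, and users $u_1^-\le u_1^+\le u_2^-\le\dots\le u_g^+$. A partial plan on $S_v$ \emph{fits} the frame if it sends $s_v^-$ to $u_v^-$, sends $s_v^+$ to $u_v^+$, and takes all its values in the interval $[u_v^-,u_v^+]$. A plan fits the frame if its restriction to every part does.
\end{definition}

There are $O^*(g^k)$ frames. Every plan fits one of them: take consecutive segments of the ordering in a profile, with their first and last steps.

\begin{lemma}\label{lem:local}
Fix a frame and a profile $\sigma$ of $S_v$. Let $A_v(\sigma)$ say that some authorized partial plan on $S_v$ fits the frame and has profile $\sigma$. Then $A_v(\sigma)$ has a monotone circuit of size $O(kn^2)$.
\end{lemma}
\begin{proof}
Fitting the frame restricts the user of each step separately. Put $R_{j,u}=0$ if the frame forbids sending $t_j$ to $u$. Otherwise put $R_{1,u}=\auth(t_1,u)$ and, for $j>1$,
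\[
R_{j,u}=\auth(t_j,u)\wedge\bigvee\{R_{j-1,u'}: u'\le u,\ d(u',u)=d_{j-1}\}.
\]
Then $A_v(\sigma)=\bigvee_uR_{k_v,u}$.
\end{proof}

\begin{lemma}\label{lem:glue}
Fix a frame and a level $q$. For plans $\pi$ that fit the frame, $P_q(\pi)$ is determined by its restrictions to $S_1,\dots,S_g$.
\end{lemma}
\begin{proof}
Let $s\in S_v$ and $s'\in S_{v'}$ with $v<v'$. Then $\pi(s)\le u_v^+\le u_{v'}^-\le\pi(s')$. As classes are intervals, $\pi(s)\sim_q\pi(s')$ holds if and only if $s$ shares a block with $s_v^+$, $s'$ shares a block with $s_{v'}^-$, and $u_v^+\sim_qu_{v'}^-$.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

In this section, to \emph{guess} an object means to take the disjunction over all its possible values.

\subsection{Splitting the Levels}

The constraints at the upper levels see only the upper portion of a pattern, and those at the lower levels see only the lower portion. We first check the upper constraints. We then exchange the upper portion for the lower one, a part at a time, and finally check the lower constraints. Complete patterns are never listed.

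\begin{theorem}\label{thm:up1}
For every fixed $\eps>0$ we have $M(k,r,n)=O^*(2^{(1+\eps)k\Lambda(k,r)})$.
\end{theorem}
\begin{proof}
Write $\Lambda=\Lambda(k,r)$. Let $g=\lceil4/\eps\rceil$ and $h=k\log r/\log(kr^2)$. By Proposition~\ref{prop:lambda},
\begin{equation}\label{eq:balance}
k^kr^h=(kr)^{k-h}=2^{k\Lambda}.
\end{equation}

Consider a plan $\pi$ and a frame that it fits. The levels at which $P_q(\pi)$ has at most $h$ blocks are $1,\dots,t$ for some $t\in\{0,\dots,r\}$. Let $i_v$ be the number of blocks of $P_t(\pi)$ that meet $S_v$, with $i_v=0$ if $t=0$. Let $j_v$ be the number of blocks of $P_{t+1}(\pi)$ that meet $S_v$, with $j_v=k_v$ if $t=r$. When the steps are listed part by part in order of their users, all blocks are intervals. Cutting between the parts therefore adds fewer than $g$ blocks, and so
\begin{equation}\label{eq:blocks}
\sum_vi_v\le h+g\qquad\text{and}\qquad\sum_vj_v\ge h.
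\end{equation}

We guess the frame, $t$, and numbers $i_v,j_v\in\{0,\dots,k_v\}$ satisfying~\eqref{eq:blocks}. There are $O^*(g^k)$ guesses. Let $\cX_v$ be the set of nested partitions $(P_1,\dots,P_t)$ of $S_v$ in which $P_t$ has $i_v$ blocks. Let $\cY_v$ be the set of nested partitions $(P_{t+1},\dots,P_r)$ of $S_v$ in which $P_{t+1}$ has $j_v$ blocks. When the range of levels is empty, the set consists of the empty tuple. We discard guesses for which one of these sets is empty.

To count these sets, order $S_v$ so that all blocks of a given nested partition are intervals. A member of $\cX_v$ is determined by the ordering, the set of gaps cut by $P_t$, and the first level at which each of these gaps is cut. For a member of $\cY_v$, mark the steps that begin a block of $P_{t+1}$. For every other step, record its predecessor and the last level at which the two share a block. As in~\cite{CGGJW}, this labelled forest determines the nested partition. Hence
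\[
|\cX_v|\le(2k)^{k_v}r^{i_v}\qquad\text{and}\qquad|\cY_v|\le2^{k_v}(kr)^{k_v-j_v}.
\]
By~\eqref{eq:balance} and~\eqref{eq:blocks}, both $\prod_v|\cX_v|$ and $\prod_v|\cY_v|$ are at most $2^kr^g2^{k\Lambda}$.

For $X_v\in\cX_v$ and $Y_v\in\cY_v$, let $A_v(X_v,Y_v)$ be the disjunction of $A_v(\sigma)$ over the profiles $\sigma$ with pattern $(X_v,Y_v)$. By Lemma~\ref{lem:local}, all these functions together need $O^*((2kr)^{k/g})$ gates. For $X=(X_1,\dots,X_g)$, let $\mathrm{Up}(X)=\bigwedge_{q\le t}\elig(q,P_q)$, where $P_q$ is assembled from $X$ by the rule in Lemma~\ref{lem:glue}. If the rule does not yield partitions, put $\mathrm{Up}(X)=0$. Define $\mathrm{Low}(Y)$ in the same way for the levels $q>t$, and consider
\begin{equation}\label{eq:split}
\bigvee_{X,Y}\Big(\mathrm{Up}(X)\wedge\bigwedge_vA_v(X_v,Y_v)\wedge\mathrm{Low}(Y)\Big).
\end{equation}
If this is true, the union of the partial plans witnessing the $A_v$ is a valid plan. Conversely, a valid plan makes~\eqref{eq:split} true for the guess derived from it.

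To evaluate~\eqref{eq:split}, define for $W\subseteq[g]$ the table
\[
F_W\big((Y_v)_{v\in W},(X_v)_{v\notin W}\big)=\bigvee_{(X_v)_{v\in W}}\Big(\mathrm{Up}(X)\wedge\bigwedge_{v\in W}A_v(X_v,Y_v)\Big).
\]
Then $F_\emptyset=\mathrm{Up}$, and~\eqref{eq:split} equals $\bigvee_Y(F_{[g]}(Y)\wedge\mathrm{Low}(Y))$. Each entry of $F_{W\cup\{v\}}$ is obtained from $F_W$ with $O(|\cX_v|)=O^*((2kr)^{k/g})$ gates. We first add to $W$ the indices with $|\cY_v|\le|\cX_v|$, and then the others. The number of entries does not increase in the first phase and increases in the second. It is therefore largest at $W=\emptyset$ or $W=[g]$, where it is at most $2^kr^g2^{k\Lambda}$.

The total size is $O^*((4g)^k(kr)^{k/g}2^{k\Lambda})$. Since $\log(kr)\le2\Lambda$, we have $(kr)^{k/g}\le2^{\eps k\Lambda/2}$. Since $\Lambda\ge\log k$, we have $(4g)^k=O(2^{\eps k\Lambda/2})$. This gives the stated bound.
\end{proof}

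\subsection{Sorting the Gaps}

When $r$ is large, most of the information in a profile lies in its depths. We will show that, after some guessing, different parts interact only through equalities between binary digits of depths. The next lemma then supplies a good order in which to process the parts.

\begin{lemma}\label{lem:order}
Let $J$ be a positive integer, let $g=J^3$, and let $Z_1,\dots,Z_g$ be sets of size at most $b$. For $W\subseteq[g]$, let $\partial W$ be the set of elements that lie both in some $Z_v$ with $v\in W$ and in some $Z_v$ with $v\notin W$. Then $[g]$ can be ordered so that $|\partial W|\le(1/4+3/J)gb$ for every prefix $W$.
\end{lemma}
\begin{proof}
Give each index an independent uniform label from $[J]$, and let $W_i$ be the set of indices with label at most $i$. Put $\theta=i/J$. An element that lies in $m\ge1$ of the sets belongs to $\partial W_i$ with probability
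\[
1-\theta^m-(1-\theta)^m\le1-2^{1-m}\le m/4.
\]
So the expectation of $|\partial W_i|$ is at most $gb/4$.

We use McDiarmid's inequality~\cite{McD89}: if changing any one of $g$ independent variables changes a function by at most $c$, then the function exceeds its expectation by $\tau$ or more with probability at most $\exp(-2\tau^2/(gc^2))$. With $c=b$, it shows that $|\partial W_i|>(1/4+1/J)gb$ has probability at most $\exp(-2J)$. With $c=1$, it gives the same bound for the event that more than $2g/J$ indices have label $i$.

As $2J\exp(-2J)<1$, some labelling avoids all these events. Sort the indices by label. Every prefix consists of some $W_i$, possibly $W_0=\emptyset$, and at most $2g/J$ further indices. Each further index adds at most $b$ elements to the boundary.
\end{proof}

\begin{theorem}\label{thm:up2}
For every fixed $\eps>0$ there is a constant $c$ such that $M(k,r,n)=O^*(c^kk^{2k}r^{(1/4+\eps)k})$.
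\end{theorem}
\begin{proof}
Let $J=\lceil8/\eps\rceil$ and $g=J^3$. We write depths with $\lambda=\lceil\log(r+1)\rceil$ bits, numbered $1,\dots,\lambda$ from the least significant. Note that $2^\lambda\le2r$.

Guess the ordering of $S$ in a profile of the desired plan. Guess a frame whose parts are the consecutive segments of this ordering, with $s_v^-$ and $s_v^+$ the first and last steps of $S_v$. Say that a gap \emph{belongs} to the part containing the step on its left. For given depths, an authorized plan that fits the frame and has the resulting profile exists if and only if the following hold for every $v$:
\begin{itemize}
\item $A_v$ holds for the profile induced on $S_v$;
\item if $v<g$, the gap after $S_v$ has depth $d(u_v^+,u_{v+1}^-)$.
\end{itemize}
These conditions involve only the depths of gaps belonging to $S_v$.

Next guess an ordering of the gaps by nondecreasing depth. Denote the unknown depths in this order by $z_1\le\dots\le z_{k-1}$, and put $z_0=0$ and $z_k=r$. Let $Q_i$ be the partition of $S$ obtained by cutting the first $i$ gaps in this order. Then $P_q(\pi)=Q_i$ for $z_i<q\le z_{i+1}$. The plan is therefore eligible exactly when $I_i(z_i,z_{i+1})$ holds for $0\le i\le k-1$, where
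\[
I_i(z,z')=\bigwedge_{z<q\le z'}\elig(q,Q_i).
\]
We read $\elig(q,\cdot)$ as $0$ for $q>r$. The conditions for $i=0$ and $i=k-1$ involve one unknown depth each.

For $1\le i\le k-2$, guess the highest position $\ell_i$ at which $z_i$ and $z_{i+1}$ differ, with $\ell_i=0$ if they are equal. We need this guess to be correct, $z_i\le z_{i+1}$, and $I_i(z_i,z_{i+1})$. These three requirements together are equivalent to the following:
\begin{enumerate}
\item[(i)] $z_i$ and $z_{i+1}$ agree in all positions above $\ell_i$.
\item[(ii)] If $\ell_i>0$, then bit $\ell_i$ of $z_i$ is $0$ and $I_i(z_i,z_i^\uparrow)$ holds. Here $z_i^\uparrow$ is $z_i$ with all bits below $\ell_i$ set to $1$.
\item[(iii)] If $\ell_i>0$, then bit $\ell_i$ of $z_{i+1}$ is $1$ and $I_i(z_{i+1}^\downarrow-1,z_{i+1})$ holds. Here $z_{i+1}^\downarrow$ is $z_{i+1}$ with all bits below $\ell_i$ set to $0$.
\end{enumerate}
Indeed, for $\ell_i=0$ the conjunction $I_i(z_i,z_{i+1})$ is empty. For $\ell_i>0$ the conditions on bits give $z_i\le z_i^\uparrow=z_{i+1}^\downarrow-1<z_{i+1}$, so (ii) and (iii) split the range of levels in two.

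Conditions (ii) and (iii) involve one depth each. We enforce (i) by identifying the bits concerned. Let $Z_v$ be the set of the resulting bits that occur in depths of gaps belonging to $S_v$. Then $|Z_v|\le b$, where $b=\lambda\lceil k/g\rceil$. For a fixed guess, it remains to compute
\[
\bigvee_\zeta\bigwedge_v\Phi_v(\zeta|_{Z_v}),
\]
where $\zeta$ ranges over the assignments to all bits. Here $\Phi_v$ collects the conditions on the gaps belonging to $S_v$, including that their depths are at most $r$. For each assignment to $Z_v$, it has a monotone circuit of size $O^*(1)$.

Process the parts in the order given by Lemma~\ref{lem:order}. For a prefix $W$ and each assignment to $\partial W$, record whether it extends to an assignment satisfying $\Phi_v$ for all $v\in W$. Since $\partial(W\cup\{v\})\subseteq\partial W\cup Z_v$, the next table is computed by running through the assignments to $\partial W\cup Z_v$. As $gb\le\lambda(k+g)$, their number is at most
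\[
2^{(1/4+3/J)gb+b}=O^*\big((2r)^{(1/4+4/J)k}\big).
\]
There are at most $(k!)^2n^{2g}(\lambda+1)^k$ guesses. Since $4/J\le\eps/2$ and $\lambda+1=O(r^{\eps/2})$, the theorem follows.
\end{proof}

Both circuits are explicit dynamic programs, and the order in Lemma~\ref{lem:order} can be found by trying all $g!$ orders. If constraints can be checked in polynomial time, as assumed in~\cite{CGGJW}, the same bounds therefore hold for the running times of deterministic algorithms. These algorithms use exponential space.

\section{Havens and Monotone Circuits}\label{sec:havens}

Let $G=(V,E)$ be a connected graph with at least one edge, and let $E_v$ be the set of edges at $v$. Each edge has a finite alphabet. A \emph{labelling} of $D\subseteq E$ gives each $e\in D$ a symbol $a$ from its alphabet, and we regard it as a set of pairs $(e,a)$. Introduce a variable $\xi_{v,\rho}$ for each vertex $v$ and each labelling $\rho$ of $E_v$. For a nonempty set $\Omega$ of labellings of $E$, let
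\[
F_\Omega=\bigvee_{x\in\Omega}\bigwedge_{v\in V}\xi_{v,x|_{E_v}}.
\]
For $x$ uniform in $\Omega$, put $H(D)=-\log\max_\rho\Pr[x|_D=\rho]$. Then $H(\emptyset)=0$, and $H(C)\le H(D)$ whenever $C\subseteq D$.

\begin{definition}
Let $w>0$, and call $D\subseteq E$ \emph{light} if $H(D)<w$. A \emph{haven of order $w$} assigns to each light set $D$ a component $\beta(D)$ of $G-D$ with at least two vertices, in such a way that $\beta(D)\subseteq\beta(C)$ whenever $C\subseteq D$.
\end{definition}

\noindent{\bf The Tests.}
The \emph{positive test} given by $x\in\Omega$ sets $\xi_{v,\rho}=1$ exactly when $\rho\subseteq x$. Clearly $F_\Omega$ accepts it.

Fix a vertex $v_0$. For $z\in\{0,1\}^E$, the \emph{parity condition at $v$} says that $\sum_{e\in E_v}z_e$ is odd if $v=v_0$ and even otherwise. No $z$ satisfies all these conditions, since each edge has two ends. Let $y$ assign a bit to every pair $(e,a)$. For a labelling $\rho$ of $D$, write $y(\rho)$ for the vector $(y(e,\rho(e)))_{e\in D}$. The \emph{negative test} given by $y$ sets $\xi_{v,\rho}=1$ exactly when $y(\rho)$ satisfies the parity condition at $v$. The function $F_\Omega$ rejects it, because otherwise some $y(x)$ would satisfy all the conditions.

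\medskip
We need the spread lemma, which originates with Alweiss \etal~\cite{ALWZ21} and was sharpened by Rao~\cite{Rao20}. For $j\ge2$ the following is~\cite[Theorem~3]{BCW21} with $\delta=1/2$. For $j=1$ it is immediate.

\begin{lemma}\label{lem:spread}
There is a constant $c_0\ge1$ with the following property. Let $j\ge1$, $0<\eta\le1/2$ and $K\ge c_0\log(j/\eta)$. Let $\mathcal F$ be a family of at least $K^j$ subsets of size $j$ of a finite set. Suppose that every nonempty set $T$ is contained in at most $K^{j-|T|}$ members of $\mathcal F$. Then a uniformly random subset of the ground set contains a member of $\mathcal F$ with probability at least $1-\eta$.
\end{lemma}

\begin{lemma}\label{lem:haven}
Suppose there is a haven of order $w$. Then every monotone circuit that accepts all positive tests and rejects all negative tests has size at least
\[
2^w\big/\big(c_1(w+|E|)\big)^{2|E|},
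\]
where $c_1$ is an absolute constant. In particular, this holds for circuits computing $F_\Omega$.
\end{lemma}
\begin{proof}
\emph{Consistent vectors.} Let $\cZ^v$ be the set of $z\in\{0,1\}^E$ that violate the parity condition at $v$ and nowhere else. The zero vector lies in $\cZ^{v_0}$. Flipping the bits along a path from $v$ to $v'$ is a bijection from $\cZ^v$ to $\cZ^{v'}$. Hence all these sets are nonempty, and vertices in the same component of $G-D$ give sets with the same projection onto $D$. For light $D$, let $\cZ_D$ be the projection of $\cZ^v$ onto $D$, for any $v\in\beta(D)$. These nonempty sets have two properties.
\begin{enumerate}
\item[(a)] If $C\subseteq D$, the projection of $\cZ_D$ onto $C$ is $\cZ_C$. To see this, use a vertex of $\beta(D)\subseteq\beta(C)$ for both.
\item[(b)] If $E_v$ is light, every member of $\cZ_{E_v}$ satisfies the parity condition at $v$. Indeed, $v$ is isolated in $G-E_v$, so $v\notin\beta(E_v)$.
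\end{enumerate}

\emph{Approximators.} Put $\eta=2^{-w-|E|}$, $K=c_0\log(|E|/\eta)$ and $\Delta=(K+1)^{|E|}\ge2$. A \emph{term} is a labelling $\rho$ of a light set $D$. It accepts the positive test $x$ if $\rho\subseteq x$, and the negative test $y$ if $y(\rho)\in\cZ_D$. A set of terms accepts a test if one of its members does. An \emph{approximator} is a set of terms that has at most $K^{|D|}$ members with each domain $D$. It thus has at most $\Delta$ members. Probabilities below refer to uniform $x\in\Omega$ and uniform $y$.

\emph{Plucking.} Suppose that a set of terms has more than $K^{|D|}$ members with domain $D$. Choose a maximal $C\subseteq D$ having a labelling $\kappa$ that is extended by more than $K^{|D|-|C|}$ of these members. The empty set qualifies and $D$ does not, so $C$ exists and $C\ne D$. Replace the members with domain $D$ that extend $\kappa$ by the single term $\kappa$. This reduces the number of terms and loses no positive test.

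We claim that a negative test becomes newly accepted with probability at most $\eta$. Condition on a value of $y(\kappa)$ in $\cZ_C$, and use (a) to extend it to some $z\in\cZ_D$. Among the pairs $(e,a)$ with $e\in D\setminus C$, those with $y(e,a)=z_e$ form a uniformly random subset. By the maximality of $C$, the sets $\rho\setminus\kappa$ for the removed terms $\rho$ satisfy the hypotheses of Lemma~\ref{lem:spread}. So with probability at least $1-\eta$ some removed term has $y(\rho)=z$, and the test was already accepted. This proves the claim.

\emph{Approximating the circuit.} We give each node an approximator. A positive test is an \emph{error} at a gate if the gate's operation, applied to the answers of its inputs' approximators, accepts the test while the gate's own approximator rejects it. A negative test is an error if the operation rejects it and the approximator accepts it. At a variable or constant we compare with its true value instead.

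The constant $0$ receives the empty set, and the constant $1$ receives the set containing the empty term. A variable $\xi_{v,\rho}$ receives $\{\rho\}$ if $E_v$ is light, which causes no error by (b). Otherwise it receives the empty set, and a positive test is an error with probability at most $2^{-w}$.

At an OR gate, take the union of the two approximators. At an AND gate, take all unions $\rho\cup\rho'$ of a term from each side that agree on their common domain and whose combined domain is light. By (a), this causes no error on negative tests. A positive test is an error only if it contains one of at most $\Delta^2$ unions whose domain is not light, which has probability at most $\Delta^22^{-w}$. At either kind of gate we now have at most $\Delta^2$ terms, and we pluck until they form an approximator. Thus at every node the error probability is at most $\Delta^22^{-w}$ for positive tests and at most $\Delta^2\eta$ for negative tests.

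Let the circuit have size $N$. By induction and monotonicity, the output approximator answers correctly on every test that is an error at no node. If this approximator is empty, it rejects all positive tests, so $N\Delta^22^{-w}\ge1$. Otherwise it contains a term, which accepts a negative test with probability at least $2^{-|E|}$, so $N\Delta^2\eta\ge2^{-|E|}$. In both cases $N\ge2^w/\Delta^2$. Finally, $K+1=O(w+|E|)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now build organizations for which substituting variables and constants into $\WSP_{k,\mathcal O}$ yields a function $F_\Omega$ with a haven of large order. We call the classes of $\sim_1$ \emph{departments}. In both constructions the steps are divided into groups. Each group must be performed within one department, and the department chosen dictates the group's pattern at the remaining levels.

\subsection{Shallow Hierarchies}

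Let $\ell\ge2$, $R\ge1$ and $b\ge1$ be integers. A \emph{group} consists of $\ell$ steps called \emph{anchors} and $Rb$ steps called \emph{followers}. The anchors play the role of the fixed steps in~\cite{GuWa16}. Choose an anchor for each follower, and divide the followers into numbered \emph{batches} $1,\dots,R$ of size $b$. For $q\in[R]$, define a partition $P_q$ of the group as follows. The followers in batches $1,\dots,q-1$ are singletons, and each anchor forms a block with its remaining followers.

Let $\Omega_0$ be the set of nested partitions $(P_1,\dots,P_R)$ obtained in this way. Different choices give different members. For $L\subseteq[R]$, let $h(L)$ be the logarithm of the number of values that $(P_q)_{q\in L}$ takes on $\Omega_0$. Clearly $h$ is monotone under inclusion. The next lemma says that, on $\Omega_0$, no division of the levels into two sets is substantially better than the one used in Theorem~\ref{thm:up1}.

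\begin{lemma}\label{lem:entropy}
Let $L\subseteq[R]$. For a uniform member of $\Omega_0$, all values of $(P_q)_{q\in L}$ are equally likely. Moreover,
\[
\max\{h(L),\,h([R]\setminus L)\}\ge h_0,\qquad\text{where } h_0=Rb\,(\Lambda(\ell,R)-3).
\]
\end{lemma}
\begin{proof}
Suppose $L\neq\emptyset$. Cut the sequence of batches just before batch $q$ for each $q\in L\setminus\{1\}$. This gives $j\ge|L|$ nonempty runs, of lengths $\gamma_1,\dots,\gamma_j$. Knowing $(P_q)_{q\in L}$ is equivalent to knowing the run of every follower and the anchors of the followers in batches $\min L,\dots,R$. By symmetry all possibilities are equally likely, and their number is
\[
\ell^{(R+1-\min L)b}\cdot\frac{(Rb)!}{\prod_i(\gamma_ib)!}.
\]
We have $(m/\mathrm e)^m\le m!\le m^m$, and $\gamma^\gamma\le(2R)^{\gamma-1}$ for $\gamma\in[R]$. So the second factor is at least
\[
(R/\mathrm e)^{Rb}\prod_i\gamma_i^{-\gamma_ib}\ \ge\ (R/\mathrm e)^{Rb}(2R)^{-(R-j)b}\ \ge\ R^{|L|b}\,8^{-Rb}.
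\]
Hence
\begin{equation}\label{eq:h}
h(L)\ge b\big((R+1-\min L)\log\ell+|L|\log R-3R\big).
\end{equation}

For the second claim we may assume $1\in L$. Write $|L|=pR$ and $L'=[R]\setminus L$. If $L'\ne\emptyset$, then $\min L'\le|L|+1$. So~\eqref{eq:h} gives
\[
h(L)\ge Rb\,(\log\ell+p\log R-3),\qquad h(L')\ge Rb\,\big((1-p)(\log\ell+\log R)-3\big).
\]
The second inequality is trivial if $L'=\emptyset$. Now apply Proposition~\ref{prop:lambda}.
\end{proof}

Take $g$ disjoint groups $S_1,\dots,S_g$, with copies $\Omega_1,\dots,\Omega_g$ of $\Omega_0$. Let $G$ be the complete bipartite graph with a \emph{group vertex} for each $v\in[g]$ and a \emph{level vertex} for each $q\in[R]$. The alphabet of the edge $vq$ consists of the partitions of $S_v$ that occur as $P_q$ in $\Omega_v$. A member of $\Omega_v$ is then a labelling of $E_v$, and $\Omega=\Omega_1\times\dots\times\Omega_g$ is a set of labellings of $E$.

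\begin{lemma}\label{lem:shallowhaven}
If $h_0>0$, then $G$ and $\Omega$ have a haven of order $gh_0$.
\end{lemma}
\begin{proof}
For $D\subseteq E$, let $L_v=\{q:vq\in D\}$. The groups are independent, so $H(D)=\sum_vh(L_v)$ by Lemma~\ref{lem:entropy}. Call $v$ \emph{free for $D$} if $h(L_v)<h_0$. Every light set has a free vertex.

Let $v$ and $v'$ be free, possibly equal. If $L_v\cup L_{v'}=[R]$, then $h([R]\setminus L_v)\le h(L_{v'})<h_0$ as well as $h(L_v)<h_0$, contrary to Lemma~\ref{lem:entropy}. So $v$ and $v'$ have a common neighbour in $G-D$. All free vertices therefore lie in one component, which has at least two vertices. Let this component be $\beta(D)$. If $C\subseteq D$, a vertex that is free for $D$ is also free for $C$, and hence $\beta(D)\subseteq\beta(C)$.
\end{proof}

\begin{lemma}\label{lem:shalloworg}
Let $k'=g(\ell+Rb)$. There is an organization $\mathcal O$ with $R+1$ levels and at most $k'|\Omega_0|$ users such that $F_\Omega$ is obtained from $\WSP_{k',\mathcal O}$ by substituting variables and constants.
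\end{lemma}
\begin{proof}
Create a department $(v,\rho)$ for each $v\in[g]$ and each $\rho=(P_1,\dots,P_R)\in\Omega_v$. It has one user for each block of $P_R$. Two of its users are equivalent under $\sim_{q+1}$ when their blocks lie in the same block of $P_q$. These relations are nested, and $\sim_{R+1}$ is equality.

We make the following substitutions, and set all other variables to $0$.
\begin{itemize}
\item If $u$ is the user in department $(v,\rho)$ whose block contains $s$, put $\auth(s,u)=\xi_{v,\rho}$.
\item Put $\elig(1,\{S_1,\dots,S_g\})=1$.
\item A labelling $\sigma$ of the edges at level vertex $q$ consists of a partition of each group. If $P$ is the union of these partitions, put $\elig(q+1,P)=\xi_{q,\sigma}$.
\end{itemize}
A plan now contributes to~\eqref{eq:wsp} exactly when it places each $S_v$ in a single department $(v,\rho_v)$ and gives every step to the user whose block contains it. Such plans correspond bijectively to the members $x=(\rho_1,\dots,\rho_g)$ of $\Omega$. The conjunction for such a plan becomes the conjunction for $x$ in $F_\Omega$.
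\end{proof}

\begin{theorem}\label{thm:low1}
For all sufficiently large $k$ and all $r$ with $2\le r\le k$,
\[
M(k,r,k4^k)\ge2^{k\Lambda(k,r)-O(k\log\log k)},
\]
where the implied constant is absolute.
\end{theorem}
\begin{proof}
Take
\[
g=\lceil\log k\rceil,\qquad\ell=\lfloor k/g^2\rfloor,\qquad R=\min\{r-1,\ell\},\qquad b=\lfloor(k/g-\ell)/R\rfloor.
\]
Then $k'\le k$, $R+1\le r$ and $gRb\ge k-2k/g$. Also $|\Omega_0|\le(\ell R)^{Rb}\le k^{2k/g}\le4^k$. By Lemma~\ref{lem:shalloworg} and the monotonicity of $M$, the function $F_\Omega$ has a monotone circuit of size at most $M(k,r,k4^k)$.

We have $\log\ell=\log k-O(\log\log k)$. As $r\le k$, we also have $\log R=\log r-O(\log\log k)$. By the remark after Proposition~\ref{prop:lambda}, the haven of Lemma~\ref{lem:shallowhaven} has order
\[
w=gRb\,(\Lambda(\ell,R)-3)\ge k\Lambda(k,r)-O(k\log\log k).
\]
Since $|E|=gR\le k/g$ and $w=O(k\log k)$, the denominator in Lemma~\ref{lem:haven} is $2^{O(k)}$. That lemma gives the result.
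\end{proof}

There are at most $rk^k$ eligibility variables, so for $r=k^{\Omega(1)}$ this bound exceeds the number of inputs by a factor $2^{\Omega(k\log k)}$. Nor does it depend on constraints that are hard to check, because Lemma~\ref{lem:haven} needs the circuit to be correct only on the tests. A positive test permits one partition of $S_1\cup\dots\cup S_g$ at each constrained level. In a negative test, the constraint at level $q+1$ is a parity of $g$ entries from tables of size at most $n$. Both kinds can be described and checked in time polynomial in $k$ and $n$, as~\cite{CGGJW} requires.

\subsection{Deep Hierarchies}

For deep hierarchies the constraints can be fixed in advance, so that the only inputs are the authorizations. We write $s\sim_qs'$ for the condition $\pi(s)\sim_q\pi(s')$.

\begin{theorem}\label{thm:low2}
Let $k$ be sufficiently large and let $r\ge2k$. There is an organization with $r$ levels and at most $kr^{k/\log k}$ users, and a set of CI constraints each involving at most four of the $k$ steps, such that every monotone circuit deciding satisfiability from the authorization variables has size at least
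\[
\lfloor r/k\rfloor^{(1/4-o(1))k}.
\]
Here $o(1)$ tends to $0$ as $k\to\infty$, uniformly in $r$.
\end{theorem}
\begin{proof}
Let $g=\lceil\log k\rceil$, $b=\lfloor k/g^2\rfloor$ and $m=\lfloor r/k\rfloor\ge2$. Let $G$ be the complete graph on $[g]$, give every edge the alphabet $[m]^b$, and let $\Omega$ consist of all labellings. Then $H(D)=|D|\,b\log m$. Put $w=(g^2/4)\,b\log m$, so that $D$ is light exactly when $|D|<g^2/4$.

If all components of $G-D$ have at most $g/2$ vertices, then every vertex meets at least $g/2$ edges of $D$, and $|D|\ge g^2/4$. So every light set leaves a unique component with more than $g/2$ vertices. These components form a haven of order $w$. We have $w=(1/4-o(1))k\log m$, and the logarithm of the denominator in Lemma~\ref{lem:haven} is $O(g^2\log(k\log m))=o(k\log m)$. Hence $F_\Omega$ needs monotone circuits of size $m^{(1/4-o(1))k}$.

It remains to express $F_\Omega$ by a workflow. For $v\in[g]$, the group $S_v$ has an anchor $s_v$ and a follower $s_{v,e,i}$ for each $e\in E_v$ and $i\in[b]$. This gives at most $g^2b\le k$ steps. After level $1$, reserve a separate \emph{window} of $m$ consecutive levels for each pair $(e,i)$. This gives at most $1+km/2\le r$ levels.

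Create a department $(v,\rho)$ for each $v$ and each labelling $\rho$ of $E_v$, with one user for each step of $S_v$. The user for $s_{v,e,i}$ lies in the same class as the user for $s_v$ at all levels before the $\rho(e)_i$-th level of window $(e,i)$. From that level on, it forms a class by itself. The relations are nested, and the last is equality. The number of users is at most $km^{(g-1)b}\le kr^{k/\log k}$.

Impose $s_v\sim_1s_{v,e,i}$ for every follower. For every edge $e=vv'$, every $i\in[b]$ and every level $q$ in window $(e,i)$, impose
\[
s_v\sim_qs_{v,e,i}\iff s_{v'}\sim_qs_{v',e,i}.
\]
This constraint is CI for $\sim_q$ and involves four steps.

Substitute $\xi_{v,\rho}$ for $\auth(s,u)$ when $u$ is the user for $s$ in department $(v,\rho)$, and $0$ otherwise. The constraints at level $1$ place each $S_v$ in a single department $(v,\rho_v)$. At the $j$-th level of window $(e,i)$, the users of $s_v$ and $s_{v,e,i}$ are equivalent exactly when $j<\rho_v(e)_i$. The remaining constraints therefore say that $\rho_v(e)=\rho_{v'}(e)$ for every edge $e=vv'$. Thus satisfiability becomes $F_\Omega$. Finally, we pad to exactly $k$ steps and $r$ levels as in Section~\ref{sec:model}.
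\end{proof}

\subsection{The Optimal Exponents}

For $\alpha>0$, let $\mu(\alpha)$ be the infimum of the numbers $\gamma$ for which $M(k,\lceil k^\alpha\rceil,n)=O^*(2^{\gamma k\log k})$. The algorithm of~\cite{CGGJW} gives $\mu(\alpha)\le1+\alpha$.

\begin{corollary}\label{cor:main}
The following hold.
\begin{enumerate}
\item[(i)] If $0<\alpha\le1$, then $\mu(\alpha)=1+\alpha^2/(1+2\alpha)$. If $\alpha>1$, then $(\alpha-1)/4\le\mu(\alpha)\le\alpha/4+2$.
\item[(ii)] The infimum of the numbers $\gamma$ for which $M(k,r,n)=O^*(f(k)\,r^{\gamma k})$ for some function $f$ is $1/4$.
\item[(iii)] Let $r=r(k)$. Then $M(k,r,n)=O^*(2^{(1+\eps)k\log k})$ for every $\eps>0$ if and only if $r=k^{o(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) For $r=\lceil k^\alpha\rceil$, both constructions have $2^{O(k)}$ users. Any fixed polynomial in $k$, $r$ and $n$ is then $2^{o(k\log k)}$. Apply Theorems~\ref{thm:up1} and~\ref{thm:low1} for $\alpha\le1$, and Theorems~\ref{thm:up2} and~\ref{thm:low2} for $\alpha>1$.

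(ii) The infimum is at most $1/4$ by Theorem~\ref{thm:up2}. Suppose that some $\gamma<1/4$ works, with a polynomial of degree $c$. Fix $k$ so large that the exponent in Theorem~\ref{thm:low2} exceeds $\gamma k+c(1+k/\log k)$. Letting $r\to\infty$ gives a contradiction.

(iii) Sufficiency follows from Theorem~\ref{thm:up1}. For necessity, suppose that $r\ge k^\alpha$ for some $\alpha\in(0,1]$ and infinitely many $k$. If $r\le k^9$ for infinitely many of these, then Theorem~\ref{thm:low1} with $\lceil k^\alpha\rceil$ levels and the monotonicity of $M$ exclude every $\eps<\alpha^2/(1+2\alpha)$. Otherwise $r>k^9$ infinitely often. For these $k$, Theorem~\ref{thm:low2} gives size at least $r^{(2/9-o(1))k}$ with $r^{o(k)}$ users, whereas $2^{(3/2)k\log k}\le r^{k/6}$. This excludes $\eps=1/2$.
\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that the exponent obtained by enumerating nested partitions can be improved as soon as the number of levels is a power of the number of steps, and that for monotone circuits part of the cost of depth remains. For $r\le k$, depth adds $k\log^2r/\log(kr^2)$ to the exponent, up to $o(k\log k)$, in place of $k\log r$. For very deep hierarchies it adds a quarter of $k\log r$.

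Three questions remain open. For $\alpha>1$ we have determined $\mu(\alpha)$ only up to an additive constant. Our hard organizations have exponentially many users in $k$, which is enough to rule out the $O^*$ bounds in Corollary~\ref{cor:main}, and we do not know whether polynomially many would suffice. Finally, our lower bounds do not cover algorithms that use cancellation, such as inclusion--exclusion or other algebraic methods. They show that any circuit improving on the exponents found here must be non-monotone.

\end{document}
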